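\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nL}[1]{\Vert #1\Vert_{\mathcal{L}}}
\newcommand{\nS}[1]{\Vert #1\Vert_{\mathcal{S}}}
\newcommand{\hP}{\hat{\Psi}_n}
\newcommand{\hG}{\hat{\Gamma}_n}
\newcommand{\hC}{\hat{C}_n}
\newcommand{\hF}{\hat{F}_n}
\newcommand{\hPi}{\hat{\Pi}_{k_n}}
\newcommand{\pto}{\underset{p}{\rightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the validity of the residual-based bootstrap for functional autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Franke and Nyarige that the residual-based bootstrap for a functional autoregression of order 1 is valid, in the Mallows metric, for the sample mean, the covariance operator and the lag-1 autocovariance operator. One variance inequality, applied to a coupling of the original and the bootstrap series, treats all three statistics at once. No perturbation theory for eigenvectors is needed, and the conditions on eigenvalue gaps can be dropped.
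\end{abstract}

\section{Introduction}

Since the monograph of \citet{Bosq}, the functional autoregression of order 1, or FAR(1)-process,
\begin{equation}\label{FAR}
X_{t+1}=\Psi X_t+\epsilon_{t+1},\qquad -\infty<t<\infty,
\end{equation}
has been the basic model for time series of curves; see \citet{HK} for methods and applications. The observations lie in a Hilbert space $\cH$, the operator $\Psi$ is bounded and linear, and the innovations $\epsilon_t$ are independent and identically distributed (i.i.d.).

Limit distributions in this setting involve unknown operators, so that inference often relies on resampling. Theory is available for the stationary bootstrap \citep{PR}, for the block bootstrap of covariance operators \citep{SW}, for a sieve bootstrap built on principal component scores \citep{Pap,PWW} and for resampling in the frequency domain \citep{RKP}. \citet{KrF} treat kernel estimates in nonlinear functional autoregressions.

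The scheme closest to the model (\ref{FAR}) estimates $\Psi$ and runs the fitted recursion with resampled residuals. \citet{FN}, building on \citet{Nya}, prove that it is valid for the sample mean and for the empirical autocovariance operators at lags 0 and 1. We know of no other proof of their theorems. They couple true and bootstrap innovations, as \citet{BF} do for independent data and \citet{KF} for scalar ARMA-processes. Then they expand both series as moving averages and bound the resulting sums, which have up to six indices, according to which indices coincide. Consistency of the estimate of $\Psi$ is obtained from the proof of Theorem 8.7 of \citet{Bosq}, which compares true and empirical eigenvectors one by one.

We keep the coupling and replace the other two steps. First, the two coupled series together form a single autoregression in $\cH\times\cH$. For such a process, the variance of a sum is at most a constant times the sum of the $L^2$-norms of its terms (Lemma \ref{var}). It is therefore enough to compare the two series at single time points, which a one-step recursion does. There are no expansions or case distinctions, and the form of the statistic matters only for the centering. Second, as $\Psi$ is compact, the empirical principal component projection need only converge pointwise to the identity. This can be seen without estimating any eigenvector. Beyond elementary Hilbert space theory, we use only Weyl's eigenvalue inequality and two basic facts on the Mallows metric, all stated below.

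The tools have a history. Bounding covariances by means of an independent copy of the past is a standard device; see \citet{WS}, \citet{HoKo} and, for $\sqrt n$-consistency of covariance operators, Lemma 1 of \citet{HoKi}. Contraction arguments for bootstrap series appear in \citet{FKM} and \citet{DN}. The idea of using a contraction property of the coupled pair itself appears in \citet{Neu}, for count time series. \citet{HoKi} prove consistency of prediction without eigenvalue gaps, under an empirical version of our rate condition, while their result in operator norm assumes distinct eigenvalues.

Section \ref{secmod} fixes the assumptions and the estimates. Section \ref{secres} states the convergence of the residual distribution, and section \ref{secboot} the validity of the bootstrap. All proofs are in the appendix. Our four theorems carry the same numbers as their counterparts in \citet{FN}.

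\section{The Model, the Assumptions and the Estimates}\label{secmod}

All Hilbert spaces are real and separable, and $\cH$ has infinite dimension. Products like $\cH^2=\cH\times\cH$ carry the norm $\Vert(x,y)\Vert^2=\Vert x\Vert^2+\Vert y\Vert^2$. For a random element $U$ we write $|U|_p=(\E\Vert U\Vert^p)^{1/p}$. The adjoint of an operator $A$ is $A^T$, and $\nL{A}\le\nS{A}$ are its operator and Hilbert-Schmidt norms. Under $\nS{\cdot}$, the Hilbert-Schmidt operators form a Hilbert space $\mathcal S$. With $(y\otimes z)(x)=\langle y,x\rangle z$, we have
\begin{equation}\label{rules}
\nS{y\otimes z}=\Vert y\Vert\,\Vert z\Vert,\quad Ay\otimes Bz=B(y\otimes z)A^T,\quad \nS{ASB}\le\nL{A}\nS{S}\nL{B}.
\end{equation}

We assume:
\begin{itemize}
\item[(A1)] The $\epsilon_t$ are i.i.d.\ with distribution $F$, $\E\epsilon_t=0$ and $|\epsilon_t|_4<\infty$.
\item[(A2)] $\Psi$ is compact and $\nL{\Psi}<1$.
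\end{itemize}
The data $X_0,\ldots,X_n$ come from the stationary solution $X_t=\sum_{j\ge0}\Psi^j\epsilon_{t-j}$ of (\ref{FAR}). Thus $\E X_t=0$, $|X_t|_4<\infty$, and $X_t$ is independent of the later innovations. The operators $\Gamma=\E\,X_t\otimes X_t$ and $C=\E\,X_t\otimes X_{t+1}$ satisfy $C=\Psi\Gamma$. Unbiased estimates of the mean, of $\Gamma$ and of $C$ are
$$
\bar X_n=\frac1n\sum_{t=0}^{n-1}X_t,\qquad \hG=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad \hC=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_{t+1}.
$$
Let $\lambda_1\ge\lambda_2\ge\ldots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\ldots$ be the eigenvalues of $\Gamma$ and $\hG$, with orthonormal eigenvectors $v_j$ and $\hat v_j$. Then $\lambda_j\to0$, and Weyl's inequality \citep[Lemma 4.2]{Bosq} states that
\begin{equation}\label{weyl}
\sup_j|\hat\lambda_j-\lambda_j|\le\nL{\hG-\Gamma}.
\end{equation}
Let $\Pi_m$ and $\hat\Pi_m$ be the orthogonal projections onto the spans of $v_1,\ldots,v_m$ and of $\hat v_1,\ldots,\hat v_m$. For a truncation level $k_n$, the principal component estimate of $\Psi$ is
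$$
\hP=\hC\hG^\dagger,\qquad \hG^\dagger=\sum_{j=1}^{k_n}\hat\lambda_j^{-1}\,\hat v_j\otimes\hat v_j .
$$
We shall see that $\hat\lambda_{k_n}>0$ with probability tending to 1, so $\hP$ may be defined arbitrarily otherwise. Since $\hG$ and $\hG^\dagger$ are diagonal in the same basis,
\begin{equation}\label{dagger}
\hG\hG^\dagger=\hG^\dagger\hG=\hPi,\qquad \hG^\dagger\hG\hG^\dagger=\hG^\dagger,\qquad \nL{\hG^\dagger}=1/\hat\lambda_{k_n}.
\end{equation}
Our remaining assumptions are:
\begin{itemize}
\item[(A3)] 0 is not an eigenvalue of $\Gamma$, so that the $v_j$ form a basis of $\cH$.
\item[(A4)] $k_n\to\infty$ and $\sqrt n\,\lambda_{k_n}\to\infty$.
\end{itemize}

The hypotheses of each of the four theorems of \citet{FN} imply (A1)--(A4). They contain (A1), (A3), $\nL{\Psi}<1$ and $k_n\to\infty$. They require $\Psi$ to be Hilbert-Schmidt, hence compact, and $1/\lambda_{k_n}=O(n^{1/4}(\log n)^{-\beta})$ for some $\beta>\frac12$, which gives (A4). We do not need their further assumptions that the eigenvalues are simple and that certain sums of inverse gaps grow slowly. If, for example, $\lambda_j\ge bj^{-a}$ with $a>1$, $b>0$, then (A4) allows any $k_n\to\infty$ with $k_n=o(n^{1/(2a)})$.

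\section{Approximation of the innovation distribution by the residuals}\label{secres}

For distributions $P,P'$ with finite $p$-th moments on a separable Banach space, $1\le p<\infty$, the Mallows distance $d_p(P,P')$ is the infimum of $|U-U'|_p$ over all pairs with $U\sim P$ and $U'\sim P'$. Random elements in the argument of $d_p$ stand for their distributions. We use two facts from \citet{BF}. By their Lemma 8.1, $d_p$ is a metric and the infimum is attained. By their Lemma 8.4, the empirical distribution $P_n$ of $n$ i.i.d.\ observations from $P$ satisfies $d_p(P_n,P)\to0$ a.s.

Define the residuals, their mean and the centered residuals by
$$
\hat\epsilon_t=X_t-\hP X_{t-1},\qquad m_n=\frac1n\sum_{t=1}^n\hat\epsilon_t,\qquad \tilde\epsilon_t=\hat\epsilon_t-m_n,
$$
and let $\hF$ be the empirical distribution of $\tilde\epsilon_1,\ldots,\tilde\epsilon_n$.

\begin{thm}\label{thmres}
Under (A1)--(A4), we have for $n\to\infty$
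$$
\text{a) }\ \nL{\hP-\Psi}\pto0,\qquad\qquad \text{b) }\ d_2(\hF,F)\le d_4(\hF,F)\pto0 .
$$
\end{thm}

Working with $d_4$ takes no extra effort here, and it lets us handle quadratic statistics by the Cauchy-Schwarz inequality alone.

\section{Validity of the residual-based bootstrap}\label{secboot}

Given the data, the bootstrap series is generated in two steps.

\textbf{1)} Draw $\epsilon_1^*,\epsilon_2^*,\ldots$ independently from $\hF$.

\textbf{2)} Starting from $X_0^*$, set $X_t^*=\hP X_{t-1}^*+\epsilon_t^*$ for $t\ge1$.

\noindent
Distributions of starred quantities, and the expectation $\E^*$, are conditional on $X_0,\ldots,X_n$. We allow any initial value $X_0^*$ which is conditionally independent of the $\epsilon_t^*$ and satisfies $\E^*\Vert X_0^*\Vert^4=O_p(1)$. This covers $X_0^*=0$, $X_0^*=X_0$ and the independent copy of $X_0$ used in the proofs of \citet{FN}. We write $\bar X_n^*,\hG^*,\hC^*$ for the three estimates computed from $X_0^*,\ldots,X_n^*$.

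For a series $Y=(Y_t)$, consider the average
$$
T_n(Y)=\frac1n\sum_{t=0}^{n-1}g(Y_t,Y_{t+1}),
$$
where $g$ maps $\cH^2$ into a Hilbert space and, for some constant $L$,
\begin{equation}\label{lip}
\Vert g(z)-g(z')\Vert\le L\,(1+\Vert z\Vert+\Vert z'\Vert)\,\Vert z-z'\Vert,\qquad z,z'\in\cH^2 .
\end{equation}
The estimates $\bar X_n,\hG,\hC$ are $T_n(X)$ for $g(x,y)=x$, $x\otimes x$ and $x\otimes y$, the last two with values in $\mathcal S$. All three satisfy (\ref{lip}) with $L=1$, because $\nS{x\otimes y-x'\otimes y'}\le\Vert x-x'\Vert\Vert y\Vert+\Vert x'\Vert\Vert y-y'\Vert$.

\begin{prop}\label{general}
Under (A1)--(A4), we have for every $g$ satisfying (\ref{lip})
$$
n\,d_2^2\big(T_n(X)-\E T_n(X),\ T_n(X^*)-\E^*T_n(X^*)\big)\pto0 .
$$
\end{prop}

For a particular statistic, it only remains to find $\E^*T_n(X^*)$ up to $o_p(n^{-1/2})$.

\subsection{The sample mean}

The bootstrap innovations have mean 0, so no centering is needed.

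\begin{thm}\label{thmmean}
Under (A1)--(A4), $\quad n\,d_2^2(\bar X_n,\bar X_n^*)\pto0$.
\end{thm}

\subsection{The covariance operators}

In the next two theorems, $d_2$ refers to the Hilbert-Schmidt norm. As $\nL{\cdot}\le\nS{\cdot}$, they also hold for the operator norm, in which \citet{FN} state them.

\begin{thm}\label{thmcov}
Under (A1)--(A4), $\quad n\,d_2^2(\hG-\Gamma,\ \hG^*-\hG)\pto0$.
\end{thm}

At lag 1, the centering is $\hP\hG=\hC\hPi$, the bootstrap counterpart of $\Psi\Gamma=C$.

\begin{thm}\label{thmacov}
Under (A1)--(A4), $\quad n\,d_2^2(\hC-C,\ \hC^*-\hC\hPi)\pto0$.
\end{thm}

\section{Appendix - Lemmas and Proofs}

Fix $\delta$ with $\nL{\Psi}<\delta<1$. If nonnegative numbers satisfy $u_t\le\delta u_{t-1}+c$ for $t=1,\ldots,n$, then $\sum_{t=0}^nu_t\le u_0+\delta\sum_{t=0}^nu_t+nc$, that is,
\begin{equation}\label{rec}
\frac1n\sum_{t=0}^nu_t\le\frac1{1-\delta}\Big(c+\frac{u_0}n\Big).
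\end{equation}

The first two lemmas hold with any Hilbert space in place of $\cH$. We call $Y=(Y_t)_{t\ge0}$ an \emph{$M$-process} if $Y_t=AY_{t-1}+e_t$ for $t\ge1$, where $A$ is a fixed linear operator, the $e_t$ are i.i.d.\ and independent of $Y_0$, and
$$
\nL{A}\le\delta,\qquad |Y_0|_4\le M,\qquad |e_t|_4\le M .
$$
Stationarity is not required. By induction, $|Y_t|_4\le M/(1-\delta)$ for all $t$. The letter $K$ denotes constants which depend only on $\delta,M,L$ and may change from place to place. For two $M$-processes $Y,Y'$ on one probability space, (\ref{lip}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{cs}
|g(Y_t,Y_{t+1})-g(Y'_t,Y'_{t+1})|_2\le K\big(|Y_t-Y'_t|_4+|Y_{t+1}-Y'_{t+1}|_4\big).
\end{equation}
Taking $Y'=0$ shows in particular that $|g(Y_t,Y_{t+1})|_2<\infty$.

\begin{lemma}\label{var}
If $Y$ is an $M$-process and $g$ satisfies (\ref{lip}), then
$$
n\,\E\Vert T_n(Y)-\E T_n(Y)\Vert^2\le\frac Kn\sum_{t=0}^{n-1}|g(Y_t,Y_{t+1})|_2 .
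$$
\end{lemma}

\begin{proof}
Fix $s\ge0$. Generate $Y'$ like $Y$, replacing $(Y_0,e_1,\ldots,e_{s+1})$ by a copy independent of $Y$ and keeping the later innovations. Let $G_t=g(Y_t,Y_{t+1})$ and $G'_t=g(Y'_t,Y'_{t+1})$. For $t>s$ we have $Y_t-Y'_t=A^{t-s-1}(Y_{s+1}-Y'_{s+1})$. With the moment bound above, this gives $|Y_t-Y'_t|_4\le K\delta^{t-s}$ for all $t\ge s$. Now $G'_t$ is distributed as $G_t$ and independent of $G_s$. Hence, by (\ref{cs}), for $t\ge s$,
$$
\E\langle G_s-\E G_s,\,G_t-\E G_t\rangle=\E\langle G_s,\,G_t-G'_t\rangle\le|G_s|_2\,|G_t-G'_t|_2\le K\delta^{t-s}|G_s|_2 .
$$
Summing, we get $n^2\,\E\Vert T_n(Y)-\E T_n(Y)\Vert^2\le\frac{2K}{1-\delta}\sum_{s=0}^{n-1}|G_s|_2$.
\end{proof}

The bound is small whenever the summands are small. We apply it to a difference.

\begin{lemma}\label{stab}
Let $Y,Y'$ be $M$-processes with operators $A,A'$ and innovation distributions $P,P'$, and let $g$ satisfy (\ref{lip}). Then
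$$
n\,d_2^2\big(T_n(Y)-\E T_n(Y),\ T_n(Y')-\E T_n(Y')\big)\le K\Big(\nL{A-A'}+d_4(P,P')+\frac1n\Big).
$$
\end{lemma}

\begin{proof}
Realize both processes with i.i.d.\ pairs $(e_t,e'_t)$, independent of $(Y_0,Y'_0)$, such that $|e_t-e'_t|_4=d_4(P,P')$. Then $(Y_t,Y'_t)$ is a $2M$-process in $\cH^2$ with operator $(x,x')\mapsto(Ax,A'x')$. The difference $g(Y_t,Y_{t+1})-g(Y'_t,Y'_{t+1})$ is a function of two consecutive values of this process, and this function satisfies (\ref{lip}) with constant $2L$. By Lemma \ref{var} and (\ref{cs}), the left-hand side of the assertion is therefore at most
$$
\frac Kn\sum_{t=0}^{n}u_t,\qquad\text{where } u_t=|Y_t-Y'_t|_4 .
$$
From $Y_t-Y'_t=A(Y_{t-1}-Y'_{t-1})+(A-A')Y'_{t-1}+e_t-e'_t$ we get
$$
u_t\le\delta u_{t-1}+K\nL{A-A'}+d_4(P,P').
$$
As $u_0\le2M$, the assertion follows from (\ref{rec}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmres}]
The series $X$ is a stationary $M$-process for some $M$, so Lemma \ref{var} gives
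\begin{equation}\label{rootn}
\Vert\bar X_n\Vert+\nS{\hG-\Gamma}+\nS{\hC-C}=O_p(n^{-1/2}).
\end{equation}

\textbf{a)} By (\ref{weyl}), (\ref{rootn}) and (A4), $\hat\lambda_{k_n}/\lambda_{k_n}\pto1$. With $Q_n=I-\hPi$, (\ref{dagger}) yields the usual decomposition \citep[compare][]{Mas}
$$
\hP-\Psi=(\hC-\Psi\hG)\hG^\dagger-\Psi Q_n .
$$
By $C=\Psi\Gamma$, (\ref{rootn}) and (\ref{dagger}), the first term has norm $O_p(n^{-1/2}/\lambda_{k_n})=o_p(1)$. For the second, fix $m$. As $\Vert\Pi_mx\Vert\le\Vert\Gamma x\Vert/\lambda_m$ for all $x$, and $\nL{\hG Q_n}\le\hat\lambda_{k_n}$,
$$
\nL{\Pi_mQ_n}\le\frac{\nL{\Gamma Q_n}}{\lambda_m}\le\frac{\nL{\Gamma-\hG}+\hat\lambda_{k_n}}{\lambda_m}\pto0 .
$$
Hence $\nL{\Psi Q_n}\le\nL{\Psi(I-\Pi_m)}+o_p(1)$ for every $m$. By (A3), $\Pi_m\to I$ pointwise, and thus uniformly on compact sets. Since $\Psi^T$ is compact, $\nL{\Psi(I-\Pi_m)}=\nL{(I-\Pi_m)\Psi^T}\to0$ for $m\to\infty$, which proves a).

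\textbf{b)} By a) and (\ref{rootn}),
\begin{equation}\label{mn}
m_n=(I-\hP)\bar X_n+\frac1n(X_n-X_0)=O_p(n^{-1/2}).
\end{equation}
Let $F_n$ be the empirical distribution of $\epsilon_1,\ldots,\epsilon_n$. Pairing $\tilde\epsilon_t=\epsilon_t+(\Psi-\hP)X_{t-1}-m_n$ with $\epsilon_t$, we get from Minkowski's inequality
$$
d_4(\hF,F_n)\le\nL{\hP-\Psi}\Big(\frac1n\sum_{t=0}^{n-1}\Vert X_t\Vert^4\Big)^{1/4}+\Vert m_n\Vert\pto0,
$$
as the average in parentheses has expectation $\E\Vert X_0\Vert^4<\infty$. Finally, $d_4(F_n,F)\to0$ a.s.\ by Lemma 8.4 of \citet{BF}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
By Theorem \ref{thmres}, $\nL{\hP}\le\delta$ with probability tending to 1, and $(\E^*\Vert\epsilon_1^*\Vert^4)^{1/4}\le|\epsilon_1|_4+d_4(\hF,F)=O_p(1)$. Also $\E^*\Vert X_0^*\Vert^4=O_p(1)$. Given $\eta>0$, we can therefore choose $M$ such that $X$ is an $M$-process and, for all large $n$ and all samples outside a set of probability at most $\eta$, the conditional distribution of $X^*$ is that of an $M$-process too. For each such sample, Lemma \ref{stab} bounds the quantity in the proposition by
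$$
K\Big(\nL{\hP-\Psi}+d_4(\hF,F)+\frac1n\Big).
$$
This tends to 0 in probability by Theorem \ref{thmres}, and $\eta$ was arbitrary.
\end{proof}

It remains to identify the bootstrap expectations. For the two operators, this is Lemma 5.4 of \citet{FN}. We prove it again, computing the covariance of the residuals along their lines and then using (\ref{rec}) in place of a moving average expansion.

\begin{lemma}\label{center}
Under (A1)--(A4),
$$
\Vert\E^*\bar X_n^*\Vert+\nS{\E^*\hG^*-\hG}+\nS{\E^*\hC^*-\hC\hPi}=O_p(1/n).
$$
\end{lemma}

\begin{proof}
We may restrict ourselves to samples with $\hat\lambda_{k_n}>0$ and $\nL{\hP}\le\delta$. As $\E^*\epsilon_t^*=0$, we have $\E^*X_t^*=\hP\E^*X_{t-1}^*$, and (\ref{rec}) with $u_t=\Vert\E^*X_t^*\Vert$ and $c=0$ bounds the first term.

By (\ref{dagger}), the operators $\hC\hP^T$, $\hP\hC^T$ and $\hP\hG\hP^T$ all equal $\hC\hG^\dagger\hC^T$. Hence, using (\ref{rules}),
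\begin{align*}
\E^*\epsilon_1^*\otimes\epsilon_1^*&=\frac1n\sum_{t=1}^n(X_t-\hP X_{t-1})\otimes(X_t-\hP X_{t-1})-m_n\otimes m_n\\
&=\hG-\hC\hP^T-\hP\hC^T+\hP\hG\hP^T+R_n\ =\ \hG-\hP\hG\hP^T+R_n,
\end{align*}
where $R_n=\frac1n(X_n\otimes X_n-X_0\otimes X_0)-m_n\otimes m_n$. By (\ref{mn}), $\nS{R_n}=O_p(1/n)$. Since $\epsilon_t^*$ is centered and independent of $X_{t-1}^*$ given the data, the operators $B_t=\E^*X_t^*\otimes X_t^*-\hG$ satisfy
$$
B_t=\hP(B_{t-1}+\hG)\hP^T+\E^*\epsilon_1^*\otimes\epsilon_1^*-\hG=\hP B_{t-1}\hP^T+R_n .
$$
So (\ref{rec}) applies with $u_t=\nS{B_t}$, $c=\nS{R_n}$ and $u_0\le\E^*\Vert X_0^*\Vert^2+\nS{\hG}=O_p(1)$. This bounds the second term, because $\E^*\hG^*-\hG=\frac1n\sum_{t=0}^{n-1}B_t$.

The same independence gives $\E^*\hC^*=\hP\E^*\hG^*$, and $\hC\hPi=\hP\hG$ by (\ref{dagger}). Thus the third term is at most $\delta$ times the second.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmmean}, \ref{thmcov} and \ref{thmacov}]
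Apply Proposition \ref{general} to $g(x,y)=x$, $x\otimes x$ and $x\otimes y$, for which $\E T_n(X)$ is $0$, $\Gamma$ and $C$. Shifting one argument of $d_2$ by a constant changes $d_2$ by at most the norm of that constant. By Lemma \ref{center}, replacing $\E^*T_n(X^*)$ by $0$, $\hG$ and $\hC\hPi$, respectively, therefore changes $\sqrt n\,d_2$ only by $O_p(n^{-1/2})$.
\end{proof}

\end{document}
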